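# The Encryption Cost of Precise Privacy: A Rate–Conditioning Law for Linear Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many scalars a sensor must encrypt to hide prescribed directions of the state of a stabilizable and detectable linear Gaussian plant. We admit every causal linear encoder, with arbitrary memory and time variation, from which the user recovers the measurements without delay and with condition number at most $\kappa$. The eavesdropper reads everything that is not encrypted. Whenever its error can be made to diverge in all confidential directions, the least number of encrypted scalars per step that achieves this is $h/(\ln\kappa+O(1))$ as $\kappa\to\infty$. Here $h$ is the sum of the log-moduli of the slowest unstable modes that cover those directions. Jordan blocks and eigenvalues on the unit circle are allowed. For a stable plant and a finite error level, we prove that the least rate multiplied by $\ln\kappa$ converges to the value of a log-determinant convex program.

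## I. Introduction

Sensors in cyber-physical systems often report over links that others can overhear [2]. Encryption closes such a link, but it takes time and energy at every sample. A designer therefore needs to know how little encryption will keep a given variable confidential.

Several kinds of protection have been studied. Adding noise [3] and withholding packets [4] impair the eavesdropper at some cost to the user, and [5] bounds the information that transmission schedules reveal. State-secrecy codes [6], [7] use memory instead. With full state measurements and an invertible system matrix without unit-circle eigenvalues, they need only one encrypted packet [7]. Their decoder, however, is an unstable recursion, in which a perturbation of one received value grows exponentially. Cryptographic designs choose when to encrypt [8] or which linear combinations to encrypt [9]. The closest work is that of Hu, Liu, Shang, and Shu [1]. They introduced *precise privacy*, meaning divergence of the eavesdropper's mean-square error (MSE) in a given direction, and characterized the static transformations that achieve it.

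Static transformations are numerically benign but encrypt at every step, whereas state-secrecy codes encrypt once and are infinitely ill-conditioned. The works above do not say what is possible in between, or how the cost depends on what is confidential. The contributions of this paper are as follows.

- Every lossless causal linear scheme that achieves precise privacy with encryption rate $\gamma$ and condition number $\kappa$ satisfies $\gamma\ln(a\kappa)\ge h(\Phi)$ (Theorem 1). The constant $a$ does not depend on the scheme, and $h(\Phi)$ is a directional counterpart of the entropy in the data-rate theorem [10].
- A finite-order scheme matches this bound, for all large $\kappa$, up to a constant factor in $\kappa$ (Theorem 2). If unit-circle modes cover the confidential directions, $O(\ln k)$ encrypted scalars suffice for the first $k$ steps.
- For stable plants, where divergence is impossible, a convex program gives the limit of the optimal $\gamma\ln\kappa$ at every finite error level (Theorem 3). It is solved in closed form at the open-loop level (Corollary 1).

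**Notations:** For a sequence $z$, the vector $z_{<k}$ stacks $z(0),\dots,z(k-1)$, and $z_{\le k}\triangleq z_{<k+1}$. Norms are Euclidean or spectral. The symbols $\lambda_{\min}$, $\sigma_{\min}$, and $\oplus$ denote the least eigenvalue, the least singular value, and the direct sum. Mutual information $\mathcal I$ and differential entropy $\mathsf H$ are in nats. The letter $a\ge2$ denotes a constant that depends only on the plant and the confidential matrix $\Phi$, and it may change between occurrences.

## II. Problem Formulation

### A. System Description

The plant is
$$x(k+1)=Ax(k)+Bw(k),\qquad z(k)=Cx(k)+v(k),\tag{1}$$
with $x(k)\in\mathbb R^n$ and $z(k)\in\mathbb R^m$. The sequence $[w;v]$ is zero-mean white Gaussian with covariance $\left[\begin{smallmatrix}Q&S\\S^{\mathrm T}&R\end{smallmatrix}\right]>0$. It is independent of the zero-mean Gaussian vector $x(0)$. Throughout, $(A,B)$ is stabilizable and $(C,A)$ is detectable. The confidential variable is $\Phi x(k)$, where $\Phi\in\mathbb R^{d\times n}$ has full row rank.

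Let $\mathbb V_\rho$ be the real spectral subspace of $A$ for the eigenvalues of modulus $\rho$. Let $\mathbb V_{[1,\rho]}$ and $\mathbb V_{\mathrm u}$ be the sums of these subspaces over the moduli in $[1,\rho]$ and $[1,\infty)$. If $\Phi\mathbb V_{\mathrm u}=\mathbb R^d$, define the *directional entropy*
$$h(\Phi)\triangleq\sum_{i=1}^d\ln\rho_i,\qquad \rho_i\triangleq\min\{\rho\ge1:\dim\Phi\mathbb V_{[1,\rho]}\ge i\}.\tag{2}$$
For a single direction, $h(\Phi)$ is the log-modulus of the slowest unstable mode on which that direction depends.

### B. Problems of Interest

A *scheme* is a pair of causal linear maps $L$ and $M$ such that, for every sequence $z$,
$$y(k)=\begin{bmatrix}c(k)\\e(k)\end{bmatrix}=\sum_{i\le k}L(k,i)z(i),\qquad z(k)=\sum_{i\le k}M(k,i)y(i).\tag{3}$$
The maps are deterministic and public. The dimensions of $c(k)$ and $e(k)$ may vary with $k$ and may be zero. The sensor encrypts $c(k)$ and sends $e(k)$ as plaintext. The user recovers $z(k)$, so its Kalman filter remains optimal. As in [1], the cipher is ideal. The eavesdropper thus has the data $\mathcal E_k\triangleq e_{<k}$ and the error covariance $P(k)\triangleq\operatorname{Cov}(x(k)|\mathcal E_k)$.

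Let $N(k)$ be the number of scalars encrypted before time $k$. The *encryption rate* is $\gamma\triangleq\limsup_kN(k)/k$. The *condition number* is $\|L\|\|M\|$, where each norm is the supremum of the spectral norms over all finite horizons. With $\|L\|=1$, it is the largest gain from perturbations of $y$, such as round-off, to the decoded measurements. Its binary logarithm thus counts lost bits of precision.

**Definition 1.** A scheme achieves *$\Phi$-precise privacy* if $\lambda_{\min}(\Phi P(k)\Phi^{\mathrm T})\to\infty$.

**Definition 2.** Given a symmetric $D\in\mathbb R^{d\times d}$, a scheme achieves *$D$-level privacy* if $\liminf_k\lambda_{\min}(\Phi P(k)\Phi^{\mathrm T}-D)\ge0$.

Let $\gamma^*(\kappa)$ and $\gamma_D^*(\kappa)$ be the infima of $\gamma$ under these two requirements, over schemes with condition number at most $\kappa$. An empty infimum is $\infty$. The problem is to determine these functions.

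**Remark 1.** For $d=1$, Definition 1 is the precise privacy of [1]. It requires $\Phi\mathbb V_{\mathrm u}=\mathbb R^d$, since otherwise some nonzero combination of the confidential variables has bounded variance. Public random schedules independent of the plant are covered by conditioning on their realization. Divergence of the MSE averaged over schedules, as in [1, Proposition 3], is a weaker requirement and is not considered. Nor are nonlinear codes, which can exploit very small secrets [11], [12].

## III. Precise Privacy

### A. A lower bound on the encryption rate

Scale a scheme so that $\|L\|=1$ and $\|M\|\le\kappa$, and fix $\varepsilon\in(0,1]$. For the analysis only, form $\tilde c$ by adding independent Gaussian noise of standard deviation $\varepsilon/\kappa$ to every entry of $c$. Put $\mathcal C_k\triangleq\tilde c_{<k}$ and, for $k<k'$,
$$\psi_k\triangleq\mathcal I(z_{<k};\mathcal C_k|\mathcal E_k),\qquad \ell(k,k')\triangleq\mathcal I(\mathcal C_k;\mathcal E_{k'}|\mathcal E_k).$$
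Here $\psi_k$ is the stock of secret information, and $\ell$ is the part of it that later plaintext discloses.

**Lemma 1.** *For all $k$, one has $\operatorname{Cov}(z_{<k}|\mathcal C_k,\mathcal E_k)\le\varepsilon^2I$ and*
$$\operatorname{Cov}(x(k)|\mathcal C_k,\mathcal E_k)\le aI,\qquad\operatorname{Cov}(z_{\le k}|\mathcal C_k,\mathcal E_k)\le aI.\tag{4}$$
*Moreover,*
$$\psi_{k'}-\psi_k+\ell(k,k')\le\big(N(k')-N(k)\big)\ln(a\kappa/\varepsilon).\tag{5}$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $\Phi\mathbb V_{\mathrm u}=\mathbb R^d$. There are an integer $n_0\ge1$ and numbers $h_\tau$ with $\liminf_{\tau\to\infty}h_\tau\ge h(\Phi)$ such that the following holds. For every $X\ge0$ with range in $\mathbb V_{\mathrm u}$, the sequence $f(j)=\det(\Phi A^jX(\Phi A^j)^{\mathrm T})$ satisfies*
$$\sum_{j<n_0}f(\tau+j)\ge\exp(2\tau h_\tau)\sum_{j<n_0}f(j),\qquad\tau\ge1.$$

*Proof.* See Appendix B. ∎

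**Theorem 1.** *If a scheme (3) has condition number at most $\kappa$ and achieves $\Phi$-precise privacy, then*
$$\liminf_{k\to\infty}\frac{N(k)}k\ge\frac{h(\Phi)}{\ln(a\kappa)}.$$

*Proof.* Take $\varepsilon=1$ and fix $\tau$. All $o(1)$ terms refer to $k\to\infty$.

We use the following replacement rule for jointly Gaussian variables. Suppose that $\lambda_{\min}(\operatorname{Cov}(u_k|\mathcal G_k))\to\infty$ and that $u_k-u_k'$ is bounded in mean square. Then $\det\operatorname{Cov}(u_k'|\mathcal G_k)/\det\operatorname{Cov}(u_k|\mathcal G_k)\to1$. This holds because the conditional standard deviations of $p^{\mathrm T}u_k$ and $p^{\mathrm T}u_k'$ differ by $O(\|p\|)$, uniformly in $p$ and $k$.

For large $k$, define
$$g_k(j)\triangleq\det\operatorname{Cov}(\Phi x(k+j)|\mathcal E_k),\qquad\chi_k\triangleq\tfrac12\ln\sum_{j<n_0}g_k(j).$$
The covariance in $g_k(j)$ dominates $\Phi P(k+j)\Phi^{\mathrm T}$, so the rule applies to it for each fixed $j$.

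First, the plant makes these determinants grow. Let $x_{\mathrm u}(k)$ be the component of $x(k)$ in $\mathbb V_{\mathrm u}$ along the stable subspace. Then $x(k+j)-A^jx_{\mathrm u}(k)$ is bounded in mean square. The rule and Lemma 2, with $X=\operatorname{Cov}(x_{\mathrm u}(k)|\mathcal E_k)$, give
$$\tfrac12\ln\sum_{j<n_0}g_k(\tau+j)\ge\chi_k+\tau h_\tau-o(1).\tag{6}$$

Second, plaintext can reduce them only by disclosing secret information. Let $u=\Phi A^{\tau+j}\mathrm E[x(k)|\mathcal C_k,\mathcal E_k]$. By (4), $\Phi x(k+\tau+j)-u$ is bounded in mean square. Apply the rule given $\mathcal E_k$ and given $\mathcal E_{k+\tau}$. Since $u$ is a function of $(\mathcal C_k,\mathcal E_k)$,
$$\tfrac12\ln\frac{g_k(\tau+j)}{g_{k+\tau}(j)}=\mathcal I(u;\mathcal E_{k+\tau}|\mathcal E_k)+o(1)\le\ell(k,k+\tau)+o(1).$$
With (6), this gives $\chi_{k+\tau}\ge\chi_k+\tau h_\tau-\ell(k,k+\tau)-o(1)$. Combining it with (5) eliminates $\ell$:
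$$(\psi_{k+\tau}-\chi_{k+\tau})-(\psi_k-\chi_k)\le\big(N(k+\tau)-N(k)\big)\ln(a\kappa)-\tau h_\tau+o(1).\tag{7}$$

Third, $\psi_k-\chi_k$ is bounded below. Given $z_{<k}$, the data $\mathcal C_k$ are independent of the state. Data processing and (4) therefore give, for $j<n_0$,
$$\psi_k\ge\mathcal I(\Phi x(k+j);\mathcal C_k|\mathcal E_k)\ge\tfrac12\ln g_k(j)-a.$$

Now sum (7) over consecutive windows of length $\tau$. Since $N$ is nondecreasing, $\liminf_kN(k)/k\ge h_\tau/\ln(a\kappa)$. Letting $\tau\to\infty$ finishes the proof. ∎

### B. Intermittent refreshing

Fix $k_0\ge1$, a matrix $Z_0\in\mathbb R^{mk_0\times q}$ with orthonormal columns, and orthogonal matrices $U_k$ of order $q+m$. The sensor encrypts $z(k)$ for $k<k_0$ and sets $s(k_0)=Z_0^{\mathrm T}z_{<k_0}$. From then on, it generates the plaintext by
$$\begin{bmatrix}s(k+1)\\e(k)\end{bmatrix}=U_k\begin{bmatrix}s(k)\\z(k)\end{bmatrix},\qquad U_k=\begin{bmatrix}F_k&G_k\\H_k&J_k\end{bmatrix}.\tag{8}$$

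The causal inverse of (8) may be unstable. The sensor therefore encrypts a component of $s$ whenever the user's copy of that component has become too sensitive. Fix $\delta\in(0,1/4]$ and set $\Pi_{k_0}=I$. Let the diagonal matrix $\Lambda_k$ list the eigenvalues of $F_k\Pi_kF_k^{\mathrm T}$ below $\delta$, if any. Let $V_k$ hold corresponding orthonormal eigenvectors. Put
$$c(k)=V_k^{\mathrm T}s(k+1),\qquad\Pi_{k+1}=F_k\Pi_kF_k^{\mathrm T}+V_k(I-\Lambda_k)V_k^{\mathrm T}.\tag{9}$$
The decoder reads $\hat z_{<k_0}$ from the ciphertext, sets $\hat s(k_0)=Z_0^{\mathrm T}\hat z_{<k_0}$, and runs
$$\begin{aligned}s^-&=F_k^{-\mathrm T}\big(\hat s(k)-H_k^{\mathrm T}e(k)\big),\qquad\hat z(k)=G_k^{\mathrm T}s^-+J_k^{\mathrm T}e(k),\\ \hat s(k+1)&=(I-V_kV_k^{\mathrm T})s^-+V_kc(k).\end{aligned}\tag{10}$$

**Proposition 1.** *Suppose that $\sigma_{\min}(J_k)\ge\beta>0$ for all $k\ge k_0$. Let $\kappa\ge14/\beta$ and $\delta=(7/(\beta\kappa))^2$. Then (8)–(10) is a scheme with condition number at most $\kappa$, and*
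$$N(k)\le mk_0+\frac{-\sum_{i=k_0}^{k-1}\ln|\det J_i|}{\ln(\beta\kappa/7)}.$$

*Proof.* See Appendix C. ∎

**Proposition 2.** *Let $\mathcal Z$ be a $q$-dimensional space of sequences in $\mathbb R^m$ such that, for some $\beta>0$,*
$$\beta\|\zeta_{\le k}\|\le\|\zeta_{<k}\|,\qquad\zeta\in\mathcal Z,\ k\ge k_0.\tag{11}$$
*Let $\Xi_k$ be the Gram matrix on $[0,k)$ of a basis of $\mathcal Z$ that is orthonormal on $[0,k_0)$. For each $\kappa\ge14/\beta$, some scheme (8)–(10) has condition number at most $\kappa$, produces zero plaintext on $\mathcal Z$, and satisfies*
$$N(k)\le mk_0+\frac{\frac12\ln\det\Xi_k}{\ln(\beta\kappa/7)},\qquad k\ge k_0.$$

*Proof.* See Appendix D. ∎

**Remark 2.** Orthogonal time-varying realizations such as (8) are classical [13], and the plaintext in Proposition 2 consists of recursive least-squares residuals [14]. Counting updates by the growth of a determinant is borrowed from rarely switching bandit algorithms [15]. The additional point in Proposition 1 is that (9) bounds both operator norms, independently of the horizon and of $q$.

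### C. A matching upper bound

It remains to choose $\mathcal Z$. The next lemma turns a hidden sequence into a bound on the eavesdropper's error.

**Lemma 3.** *Suppose that the input $\zeta$ produces zero plaintext. For any sequence $\xi$ in $\mathbb R^n$ with $\xi(0)=0$, put*
$$\Delta_k\triangleq\sum_{i<k}\big(\|\xi(i+1)-A\xi(i)\|^2+\|\zeta(i)-C\xi(i)\|^2\big).$$
*Then $(p^{\mathrm T}\xi(k))^2\le a\Delta_k\,p^{\mathrm T}(P(k)+I)p$ for all $p\in\mathbb R^n$.*

*Proof.* See Appendix E. ∎

Let $d_1=\dim\Phi\mathbb V_1$ and $r=d-d_1$. Let $\Phi'\in\mathbb R^{r\times n}$ be $\Phi$ followed by the orthogonal projection onto $(\Phi\mathbb V_1)^\perp$, written in an orthonormal basis of that space.

**Lemma 4.** *If $\Phi\mathbb V_{\mathrm u}=\mathbb R^d$ and $r\ge1$, there is $W=[W_{d_1+1},\dots,W_d]$ with columns $W_i\in\mathbb V_{\rho_i}$ such that $\mu_j\triangleq\sigma_{\min}(\Phi'A^jW)^2\to\infty$.*

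*Proof.* See Appendix F. ∎

**Theorem 2.** *Let $\Phi\mathbb V_{\mathrm u}=\mathbb R^d$. There is a constant $a_0\ge2$, depending only on the plant and $\Phi$, such that for all $\kappa\ge2a_0$,*
$$\frac{h(\Phi)}{\ln(a_0\kappa)}\le\gamma^*(\kappa)\le\frac{h(\Phi)}{\ln(\kappa/a_0)}.\tag{12}$$
*The upper bound is met by an encoder and a decoder with at most $n$ states each. If $h(\Phi)=0$, they can be chosen with $N(k)=O(\ln k)$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, let $q=k_0=\dim\mathbb V_1+r\le n$. If $r=0$, let $W$ be empty and $\mu_j=\infty$. We will use the fact that, for an increasing sequence of continuous functions on a sphere, the minima converge to the infimum of the pointwise limit.

*Step 1: modes on the unit circle.* Let $A_1$ be the restriction of $A$ to $\mathbb V_1$, and let $A_1^{\mathrm T}$ be its adjoint on $\mathbb V_1$. For $\theta\in\mathbb V_1$, set $\xi_\theta(k)=0$ for $k\le k_0$ and
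$$\xi_\theta(k+1)=A\xi_\theta(k)+(A_1^{\mathrm T})^{k_0-k}\theta,\qquad\zeta_\theta(k)=C\xi_\theta(k),\qquad k\ge k_0.$$
Choose the initial entries so that $\theta\mapsto(\zeta_\theta)_{<k_0}$ is a linear isometry. Let $\mathcal Z_1$ be the space of these sequences.

From time $k_0$, $\zeta_\theta$ is the output of an autonomous system of order at most $2n$ with all eigenvalues on the unit circle. It therefore grows at most polynomially. It also satisfies $\|\zeta_\theta(k)\|\le a\|(\zeta_\theta)_{<k}\|$ for $k\ge k_0$. This follows from the isometry for the first $2n$ steps, and from the Cayley–Hamilton theorem afterwards.

*Step 2: modes outside the unit circle.* Let $t_0=k_0$ and $t_{b+1}=t_b+\tau_b$. The block lengths will be chosen in Step 3, with $\tau_b\to\infty$ and $\tau_b=o(t_b)$.

On $[0,t_0)$, let $\mathcal Z$ be any $q$-dimensional space containing the restriction of $\mathcal Z_1$. Suppose that $\mathcal Z$ has been defined on $[0,t_b)$. On that interval, let the $r$ columns of $Y_b$ be an orthonormal basis of the orthogonal complement of $\mathcal Z_1$ in $\mathcal Z$. Extend each element $\zeta=\zeta_\theta+Y_b\vartheta$ by
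$$\zeta(t_b+j)=\zeta_\theta(t_b+j)+CA^jW\vartheta,\qquad0\le j<\tau_b.\tag{13}$$

Condition (11) holds with a $\beta$ independent of the block lengths. For $j\ge3n$, this is because (13) obeys a fixed monic recurrence of order $3n$. For $j<3n$, it follows from Step 1 and $\|\zeta_{<t_b}\|^2=\|(\zeta_\theta)_{<t_b}\|^2+\|\vartheta\|^2$.

Let $\Xi^1_k$ be the Gram matrix of $\mathcal Z_1$. In the coordinates $(\theta,\vartheta)$, the Gram matrix of $\mathcal Z$ at time $t_b$ is $\Xi^1_{t_b}\oplus I$. Ratios of Gram determinants do not depend on the basis, so the Hadamard–Fischer inequality gives
$$\frac{\det\Xi_{t_{b+1}}}{\det\Xi_{t_b}}\le\frac{\det\Xi^1_{t_{b+1}}}{\det\Xi^1_{t_b}}\prod_{i>d_1}\Big(1+\sum_{j<\tau_b}\|CA^jW_i\|^2\Big).$$
The logarithm of the product is at most $2h(\Phi)\tau_b+a\ln(1+\tau_b)$, and $\ln\det\Xi_k^1=O(\ln k)$. Hence $\frac12\ln\det\Xi_k\le h(\Phi)k+o(k)$. Proposition 2 gives a scheme of rate at most $h(\Phi)/\ln(\beta\kappa/7)$.

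*Step 3: privacy inside the blocks.* Let $\Omega_k=\sum_{i<k-k_0}A_1^i(A_1^{\mathrm T})^i$, extended by zero on $\mathbb V_1^\perp$. Given $p$, let $p_1$ be its orthogonal projection on $\mathbb V_1$. Apply Lemma 3 to $(\zeta_\theta,\xi_\theta)$ with $\theta=(A_1^{\mathrm T})^{k-k_0-1}p_1$. For $k>k_0$, we have $\xi_\theta(k)=\Omega_kp$ and $\Delta_k\le2p^{\mathrm T}\Omega_kp$. Thus $\Omega_k\le a(P(k)+I)$.

Now let $k=t_b+j$ with $j<\tau_b$. Apply Lemma 3 to (13) with $\theta=0$ and $\vartheta=(A^jW)^{\mathrm T}p$. Take $\xi=0$ before $t_b$ and $\xi(t_b+i)=A^iW\vartheta$. Then $\Delta_k=\|W\vartheta\|^2+\|\vartheta\|^2$, so $A^jW(A^jW)^{\mathrm T}\le a(P(k)+I)$. Adding the two bounds yields
$$\lambda_{\min}(\Phi P(t_b+j)\Phi^{\mathrm T})\ge\mu(t_b,j)/a-\|\Phi\|^2,\tag{14}$$
where $\mu(t,j)\triangleq\lambda_{\min}\big(\Phi(\Omega_t+A^jW(A^jW)^{\mathrm T})\Phi^{\mathrm T}\big)$.

No nonzero orbit of $A_1^{\mathrm T}$ tends to zero. The quadratic form of $\Phi\Omega_t\Phi^{\mathrm T}$ therefore increases to infinity outside $(\Phi\mathbb V_1)^\perp$, and it vanishes on that subspace. Consequently $\mu(t,j)\uparrow\mu_j$ as $t\to\infty$.

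Set $\tau_0=1$. Put $\tau_b=\tau_{b-1}+1$ if $\mu(t_b,j)\ge\min\{\mu_j/2,j\}$ for all $j\le\tau_{b-1}$, and $\tau_b=\tau_{b-1}$ otherwise. Then $\tau_b\to\infty$, $\tau_b=o(t_b)$, and this inequality holds for all $j<\tau_b$. By Lemma 4, the bound (14) tends to infinity uniformly over $\sqrt{\tau_b}<j<\tau_b$.

*Step 4: privacy near the block boundaries.* Encrypt $e(k)$ as well whenever $|k-t_b|\le\sqrt{\tau_b}$ for some $b$. These times have density zero. The rate and the condition number are unchanged, and $P(k)$ cannot decrease.

For large $b$ and $k=t_b+j$ with $j\le\sqrt{\tau_b}$, the preceding $l=\lfloor\sqrt{\tau_b}\rfloor$ steps now carry no plaintext. Hence
$$P(k)\ge\sum_{i<l}A^iBQ(A^iB)^{\mathrm T}.$$
The quadratic form of this sum diverges with $l$ at every $\varphi=\Phi^{\mathrm T}p\ne0$ (compare [1, Proposition 4]). Otherwise $B^{\mathrm T}(A^{\mathrm T})^i\varphi\to0$, and stabilizability gives $(A^{\mathrm T})^i\varphi\to0$. This means $\varphi\perp\mathbb V_{\mathrm u}$, contrary to $\Phi\mathbb V_{\mathrm u}=\mathbb R^d$. Precise privacy thus holds at all times, and (12) follows with $a_0=\max\{a,7/\beta\}$.

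Finally, $h(\Phi)=0$ means $r=0$. Then $\mathcal Z=\mathcal Z_1$, and $\Omega_k\le a(P(k)+I)$ gives privacy without Step 4. Proposition 2 gives $N(k)=O(\ln k)$. ∎

**Remark 3.** For $0<\gamma\le h(\Phi)/\ln2$, the best condition number at rate $\gamma$ is within a factor $a_0$ of $\exp(h(\Phi)/\gamma)$. In the static design of [1], the cost depends on the depth of the confidential direction in a Jordan chain. In (12), that depth, the matrix $C$, and the noise covariances affect only $a_0$.

**Remark 4.** Theorem 1 also covers compressing encoders such as those of [1], for which $M$ returns only the Kalman predictions $\hat x(k+1)=\mathrm E[x(k+1)|z_{\le k}]$, provided $\kappa\ge1$. Its proof, including (5), uses the decoder only through (4). Those bounds still hold, because $x-\hat x$ has bounded covariance and $z-C\hat x$ is white with bounded covariance.

## IV. Finite-Level Privacy

In this section, all eigenvalues of $A$ lie inside the unit circle. Write the Kalman predictor as $\hat x(k+1)=A\hat x(k)+K_k\nu(k)$, where $\nu(k)$ is the innovation multiplied by the inverse square root of its covariance. The gains converge to some $K$, and the error covariances converge to some $\bar P$ [16]. Let $(A_{\mathrm m},K_{\mathrm m},\Phi_{\mathrm m})$ be a minimal realization of $(A,K,\Phi)$, of order $n_{\mathrm m}$.

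Define $h_D$ as the infimum of $-\ln\det J$ over symmetric $\Sigma\in\mathbb R^{n_{\mathrm m}\times n_{\mathrm m}}$, $\Gamma\in\mathbb R^{n_{\mathrm m}\times m}$, and symmetric $J>0$, subject to
$$\begin{gathered}\begin{bmatrix}\Sigma&\Gamma\\\Gamma^{\mathrm T}&I-J^2\end{bmatrix}\ge0,\qquad\Sigma\le A_{\mathrm m}\Sigma A_{\mathrm m}^{\mathrm T}+K_{\mathrm m}K_{\mathrm m}^{\mathrm T}-\Theta\Theta^{\mathrm T},\\ \Phi\bar P\Phi^{\mathrm T}+\Phi_{\mathrm m}\Sigma\Phi_{\mathrm m}^{\mathrm T}\ge D,\end{gathered}\tag{15}$$
where $\Theta\triangleq A_{\mathrm m}\Gamma+K_{\mathrm m}J$. Schur complements turn (15) into linear matrix inequalities. Its solutions with $J\ge0$ form a compact convex set.

**Theorem 3.** *If $A$ is stable, then $\lim_{\kappa\to\infty}\gamma_D^*(\kappa)\ln\kappa=h_D$ for every $D$, as an equality in $[0,\infty]$.*

*Proof.* Stability and $R-S^{\mathrm T}Q^{-1}S>0$ give $a^{-1}I\le\operatorname{Cov}(z_{<k})\le aI$. The causal map $z\mapsto\nu$ and its causal inverse therefore have norms at most $a$.

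Let $\bar x(k+1)=A_{\mathrm m}\bar x(k)+K_{\mathrm m}\nu(k)$ with $\bar x(0)=0$, and put $\Sigma_k=\operatorname{Cov}(\bar x(k)|\mathcal E_k)$. Since $\Phi\hat x(k)-\Phi_{\mathrm m}\bar x(k)\to0$ in mean square, every scheme satisfies
$$\Phi P(k)\Phi^{\mathrm T}=\Phi\bar P\Phi^{\mathrm T}+\Phi_{\mathrm m}\Sigma_k\Phi_{\mathrm m}^{\mathrm T}+o(1).\tag{16}$$

*Necessity.* Take a scheme with $D$-level privacy, finite rate $\gamma$, and condition number at most $\kappa$. Fix $\eta\in(0,1)$. Lemma 1 with $\varepsilon=\eta/a$ gives $\operatorname{Cov}(\nu_{<k}|\mathcal C_k,\mathcal E_k)\le\eta^2I$.

Suppose that nothing is encrypted at time $k$. Then $\nu(k)$ is a linear function of $z_{<k}$ and $e(k)$. Since it is independent of $z_{<k}$, no nonzero combination of its entries is uncorrelated with $e(k)$. Thus $\mathrm E[\nu(k)|\mathcal E_{k+1}]$ has covariance $J_k^2$ for some $J_k>0$.

The vector $u=J_k^{-1}\mathrm E[\nu(k)|\mathcal E_{k+1}]$ is standard Gaussian and independent of $\mathcal E_k$, and $\operatorname{Cov}(u,\nu(k))=J_k$. Hence $u=J_k\nu(k)+T\nu_{<k}$ with $TT^{\mathrm T}=I-J_k^2$. It follows that $\operatorname{Cov}(u|\mathcal C_k,\mathcal E_k)\le J_k^2+\eta^2I$, and so
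$$\ell(k,k+1)\ge\mathcal I(\mathcal C_k;u|\mathcal E_k)\ge-\ln\det(J_k+\eta I).\tag{17}$$

Let $\tilde x=\bar x(k)-\mathrm E[\bar x(k)|\mathcal E_k]$, $\Gamma_k=\operatorname{Cov}(\tilde x,u)$, and $\Theta_k=A_{\mathrm m}\Gamma_k+K_{\mathrm m}J_k$. The first matrix in (15), evaluated at $(\Sigma_k,\Gamma_k,J_k)$, is the covariance of $[\tilde x;T\nu_{<k}]$. Conditioning on $(\mathcal E_k,u)$ in place of $\mathcal E_{k+1}$ gives
$$\Sigma_{k+1}\le A_{\mathrm m}\Sigma_kA_{\mathrm m}^{\mathrm T}+K_{\mathrm m}K_{\mathrm m}^{\mathrm T}-\Theta_k\Theta_k^{\mathrm T}.$$
At times when something is encrypted, both matrix inequalities hold with $\Gamma_k=0$ and $J_k=0$.

The triples $(\Sigma_k,\Gamma_k,J_k)$ are bounded and do not depend on $\eta$. Let $(\Sigma,\Gamma,J)$ be a limit point of their time averages. By convexity and (16), it satisfies (15) with $J\ge0$. Summing (5) gives $\sum_{i<k}\ell(i,i+1)\le N(k)\ln(a\kappa/\eta)$, and (17) holds at all but at most $N(k)$ of these times. Jensen's inequality then yields
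$$-\ln\det(J+\eta I)\le\gamma\big(\ln(a\kappa)+(m+1)\ln(1/\eta)\big).\tag{18}$$

Suppose that $\liminf_\kappa\gamma_D^*(\kappa)\ln\kappa=h'<\infty$. Choose schemes with $\kappa\to\infty$ and $\gamma\ln\kappa\to h'$, so that $\gamma\to0$. A limit point of their triples satisfies (15). By (18), it also satisfies $-\ln\det(J+\eta I)\le h'$ for every $\eta$. Letting $\eta\to0$ gives $J>0$ and $h_D\le h'$.

*Sufficiency.* Take a feasible triple with $J>0$. Replace $\Sigma$ by the solution of the second constraint with equality. Since $A_{\mathrm m}$ is stable, this can only increase $\Sigma$, so the triple remains feasible.

Let $q=k_0=n_{\mathrm m}+m$. Factor the first matrix in (15) as $[X;H][X;H]^{\mathrm T}$, where $X$ and $H$ have $q$ columns. Then $[H,J]$ has orthonormal rows, and
$$Y\triangleq[A_{\mathrm m}X,K_{\mathrm m}]-\Theta[H,J]\quad\text{satisfies}\quad Y[H,J]^{\mathrm T}=0,\quad YY^{\mathrm T}=\Sigma.$$
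The rows of $[Y;[H,J]]$ and those of $X\oplus I$ thus have the same Gram matrix. Hence $(X\oplus I)U=[Y;[H,J]]$ for some orthogonal $U$, whose lower right block is $J$.

Run (8)–(10) with $U_k=U$ on the input $\nu$ instead of $z$. Then $s(k)$ is standard Gaussian and independent of $\mathcal E_k$, and
$$\bar x(k+1)-Xs(k+1)=A_{\mathrm m}\big(\bar x(k)-Xs(k)\big)+\Theta e(k).$$
So $\bar x(k)-Xs(k)$ is a function of $\mathcal E_k$ up to a term that vanishes in mean square. Therefore $\Sigma_k\to XX^{\mathrm T}=\Sigma$, and (16) gives $D$-level privacy. Whitening multiplies the condition number by at most $a^2$. Proposition 1 now gives $\limsup_\kappa\gamma_D^*(\kappa)\ln\kappa\le-\ln\det J$. ∎

**Corollary 1.** *Let $A$ be stable, and let $D=\lim_k\operatorname{Cov}(\Phi x(k))$ be the open-loop level. Then $h_D=-\ln|\det A_{\mathrm m}|$, which is infinite if $A_{\mathrm m}$ is singular.*

*Proof.* See Appendix G. ∎

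**Remark 5.** The open-loop level charges $\ln(1/|\lambda|)$ for every eigenvalue $\lambda$ of $A_{\mathrm m}$, whereas precise privacy charges only the $d$ cheapest modes that cover $\Phi$. The reciprocal eigenvalues also occur as decoder poles in [7]. Log-determinant programs over Riccati inequalities are known for sequential rate distortion [17] and feedback capacity [18], and the time-averaging argument above follows that line of work.

## V. Examples

The formulas are evaluated analytically for the two plants of [1] and for a stable plant.

### A. Mass–spring system

The continuous-time model in [1, Section V-A] has characteristic polynomial $s^4-3.5s^3+31.5s^2-11s+10$. Its two complex pole pairs have real parts of about $0.165$ and $1.585$, and the sampling period is $0.1$. Every state coordinate depends on the slower pair, so $h\approx0.0165$ for any single coordinate. The best mean spacing between encrypted scalars is therefore about $42\log_2\kappa+O(1)$ steps. For the whole state, $h(I)=0.35$, and the spacing is about $2\log_2\kappa+O(1)$ steps. The static design reported in [1] encrypts two scalars at every step.

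### B. Target tracking system

All eigenvalues of the plant in [1, Section V-B] equal one, so $h(I)=0$. At a fixed condition number, $O(\ln k)$ encrypted scalars in the first $k$ steps make the eavesdropper's MSE diverge in every direction of the nine-dimensional state.

### C. First-order stable system

Let $m=1$ and $(A_{\mathrm m},K_{\mathrm m},\Phi_{\mathrm m})=(\alpha,1,1)$ with $0<\alpha<1$. For $\alpha\le J\le1$, the first two constraints in (15) allow at most
$$\Sigma=\frac{1-J^2}{(1-\alpha J)^2}.$$
This is the eavesdropper's largest excess MSE over the user at cost $h_D=-\ln J$. It reaches the open-loop value $1/(1-\alpha^2)$ at $J=\alpha$, in agreement with Corollary 1.

## VI. Conclusion

Among lossless causal linear schemes, the cost of privacy is the encryption rate multiplied by the logarithm of the condition number. As the condition number grows, the optimal cost tends to the directional entropy for precise privacy, and to the value of a convex program for finite levels on stable plants. The same refreshing rule attains both limits. Finite levels on unstable plants and links with packet loss remain open.

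## Appendix

### A. The proof of Lemma 1

Applying $M$ to $(\mathcal C_k,\mathcal E_k)$ recovers $z_{<k}$ with error covariance at most $\kappa^2(\varepsilon/\kappa)^2I$. This is the first claim.

By detectability, a stable observer gives matrices $O_k$ with $\|O_k\|\le a$ and $\operatorname{Cov}(x(k)-O_kz_{<k})\le aI$. Together with the first claim and $z(k)=Cx(k)+v(k)$, this proves (4).

Let $\mathsf H_0$ be the entropy of one entry of the added noise. Then $\psi_k=\mathsf H(\mathcal C_k|\mathcal E_k)-N(k)\mathsf H_0$, and the chain rule gives
$$\mathsf H(\mathcal C_{k'}|\mathcal E_{k'})=\mathsf H(\mathcal C_k|\mathcal E_k)-\ell(k,k')+\sum_{i=k}^{k'-1}\mathsf H(\tilde c(i)|\mathcal C_i,\mathcal E_{k'}).$$
Since $\|L\|=1$ and $\varepsilon/\kappa\le1$, (4) gives $\operatorname{Cov}(\tilde c(i)|\mathcal C_i,\mathcal E_{k'})\le(a+1)I$. Each encrypted scalar thus contributes at most $\mathsf H_0+\ln(\sqrt{a+1}\,\kappa/\varepsilon)$ to the sum, which proves (5). ∎

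### B. The proof of Lemma 2

By the Cauchy–Binet formula, $f$ is a sum of squares of sequences $s(j)=\det(\Phi A^jY)$, where $Y$ consists of $d$ columns of $X^{1/2}$.

Choose a basis of the complexification of $\mathbb V_{\mathrm u}$ made of generalized eigenvectors $b_l$, with eigenvalues $\lambda_l$. The $b_l$-coordinate of each column of $A^jY$ is $\lambda_l^j$ times a polynomial in $j$ of degree below $n$. Therefore
$$s(j)=\sum_{|\mathbb S|=d}\pi_{\mathbb S}(j)\,\lambda_{\mathbb S}^j\det[\Phi b_l]_{l\in\mathbb S},\qquad\lambda_{\mathbb S}\triangleq\prod_{l\in\mathbb S}\lambda_l,$$
with polynomials $\pi_{\mathbb S}$ of degree below $dn$. Call $\mathbb S$ active if its determinant is nonzero. By (2), the $i$th smallest modulus in an active set is at least $\rho_i$. Hence $|\lambda_{\mathbb S}|\ge\exp h(\Phi)$.

Let $\mathcal S$ be the span of the sequences $j^i\lambda_{\mathbb S}^j$ with $i<dn$ and $\mathbb S$ active, and let $n_0=\dim\mathcal S$. This space contains $s$, does not depend on $X$, and is invariant under the shift $\mathsf T$. By the Cayley–Hamilton theorem, $(\sum_{j<n_0}|s(j)|^2)^{1/2}$ is a norm on it.

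Put $h_\tau=-\tau^{-1}\ln\|\mathsf T^{-\tau}\|$ in this norm. Then $\|\mathsf T^\tau s\|\ge\exp(\tau h_\tau)\|s\|$. Squaring and summing over the sequences $s$ gives the stated inequality. The spectral radius formula gives $\lim_\tau h_\tau\ge h(\Phi)$. ∎

### C. The proof of Proposition 1

Orthogonality gives $F_k^{\mathrm T}F_k=I-H_k^{\mathrm T}H_k$ and $J_kJ_k^{\mathrm T}=I-H_kH_k^{\mathrm T}$. Hence $\sigma_{\min}(F_k)\ge\beta$ and $|\det F_k|=|\det J_k|$. By induction,
$$\delta I\le\Pi_k\le I,\qquad\beta^2\delta I\le\Lambda_k\le\tfrac14I.$$
Multiplying (8) by $U_k^{\mathrm T}$ shows that (10) recovers $s$ and $z$ exactly.

*The count.* By (9), $\det\Pi_{k+1}\ge\delta^{-\dim c(k)}(\det J_k)^2\det\Pi_k$. The bound on $N(k)$ follows from $\det\Pi_{k_0}=1$ and $\det\Pi_k\le1$.

*The encoder norm.* Fix a horizon $t>k_0$ and put $\omega=[s(k_0);z(k_0);\dots;z(t-1)]$. Then $\|\omega\|\le\|z\|$, and $\omega\mapsto[s(t);e_{<t}]$ is orthogonal.

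Let $\mathcal A$ map $\omega$ to $(c(k))_{k_0\le k<t}$. If $\omega$ is standard Gaussian, each $s(k)$ has covariance $I$. Computing the covariance of $c$ then gives $\mathcal A\mathcal A^{\mathrm T}=\mathcal T+\mathcal T^{\mathrm T}-I$, where $\mathcal T$ is lower triangular with blocks $V_k^{\mathrm T}F_k\cdots F_{i+1}V_i$. The map $\mathcal T:u\mapsto o$ is realized by
$$\xi(k+1)=F_k\xi(k)+V_ku(k),\qquad o(k)=V_k^{\mathrm T}\xi(k+1),\qquad\xi(k_0)=0.$$

The matrices $F_k\Pi_kF_k^{\mathrm T}$ and $\Pi_{k+1}$ differ only on the range of $V_k$, and $V_k^{\mathrm T}F_k\xi(k)=o(k)-u(k)$. The increment of $\xi(k)^{\mathrm T}\Pi_k^{-1}\xi(k)$ is therefore
$$\|o(k)\|^2-\|\Lambda_k^{-1/2}(o(k)-u(k))\|^2\le\|o(k)\|^2-4\|o(k)-u(k)\|^2.$$
The increments have a nonnegative sum. Thus $2\|o-u\|\le\|o\|$, which gives $\|\mathcal T\|\le2$ and $\|\mathcal A\|^2\le3$. Including the initial segment, $\|c\|\le2\|z\|$ and $\|L\|\le\sqrt5$.

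*The decoder norm.* First take a decoder input $y'$ with zero plaintext, and put $\alpha_k=V_k^{\mathrm T}s^-$. Since $U_k^{\mathrm T}[s^-;0]=[\hat s(k);\hat z(k)]$,
$$\begin{aligned}\|\hat z(k)\|^2&=\|\hat s(k+1)\|^2-\|\hat s(k)\|^2+\|\alpha_k\|^2-\|c(k)\|^2,\\ \hat s(k+1)^{\mathrm T}\Pi_{k+1}\hat s(k+1)&=\hat s(k)^{\mathrm T}\Pi_k\hat s(k)-\alpha_k^{\mathrm T}\Lambda_k\alpha_k+\|c(k)\|^2.\end{aligned}$$
Summing both identities over $k_0\le k<t$ gives
$$\sum_k\|\hat z(k)\|^2\le\|\hat s(t)\|^2+\sum_k\|\alpha_k\|^2\le\frac{\|y'\|^2}{\beta^2\delta}.$$
Adding the initial segment and using $\beta^2\delta\le1/4$, we obtain $\|My'\|^2\le5\|y'\|^2/(4\beta^2\delta)$.

Now take an arbitrary input $y=(c,e)$. Run (8) backwards from $s(t)=0$ with outputs $e$, and set $z'_{<k_0}=Z_0s(k_0)$. This gives a sequence $z'$ with plaintext $e$ and $\|z'\|=\|e\|$. Then $y'=y-Lz'$ has zero plaintext, and $\|y'\|\le\|c\|+2\|e\|\le\sqrt5\|y\|$. From $My=z'+My'$,
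$$\|M\|\le1+\frac5{2\beta\sqrt\delta}\le\frac3{\beta\sqrt\delta}.$$
Hence $\|L\|\|M\|\le7/(\beta\sqrt\delta)=\kappa$. ∎

### D. The proof of Proposition 2

By (11), restriction to $[0,k_0)$ is injective on $\mathcal Z$, so the stated basis exists. Let $Z(k)\in\mathbb R^{m\times q}$ hold its values at time $k$, and let $Z_0$ stack those before $k_0$. The matrix
$$[F_k,G_k]=\Xi_{k+1}^{-1/2}\big[\Xi_k^{1/2},\,Z(k)^{\mathrm T}\big]$$
has orthonormal rows. Complete it to an orthogonal $U_k$. Then $\sigma_{\min}(J_k)=\sigma_{\min}(F_k)\ge\beta$ by (11), and $(\det J_k)^2=\det\Xi_k/\det\Xi_{k+1}$.

For the input $z(k)=Z(k)\theta$, induction gives $s(k)=\Xi_k^{1/2}\theta$. Thus $\|s(k+1)\|^2=\|s(k)\|^2+\|z(k)\|^2$, which forces $e(k)=0$. Proposition 1 gives the remaining claims. ∎

### E. The proof of Lemma 3

Choose $K_{\mathrm s}$ with $A+BK_{\mathrm s}$ stable. Drive (1) from $x(0)=0$ with the deterministic inputs $w=K_{\mathrm s}(x-\xi)$ and $v=\zeta-Cx$. The output is $\zeta$, so the plaintext is zero. The difference $x-\xi$ obeys a stable recursion driven by $A\xi(i)-\xi(i+1)$. With $\omega=[w_{<k};v_{<k}]$, this gives
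$$\|x(k)-\xi(k)\|^2+\|\omega\|^2\le a\Delta_k.$$

The eavesdropper's error in the direction $p$ is a linear form $g_0^{\mathrm T}x(0)+g^{\mathrm T}\omega$. Since the noise covariance is positive definite, $\|g\|^2\le a\,p^{\mathrm T}P(k)p$. At the inputs above, the eavesdropper's estimate is zero, so $p^{\mathrm T}x(k)=g^{\mathrm T}\omega$. Therefore $|p^{\mathrm T}\xi(k)|\le\|g\|\|\omega\|+\|p\|\|x(k)-\xi(k)\|$, and the claim follows. ∎

### F. The proof of Lemma 4

Put $T_j(W)=\Phi'[\rho_i^{-j}A^jW_i]_{i>d_1}$. Its determinant is multilinear in the columns $W_i\in\mathbb V_{\rho_i}$. By (2), a basis of $\Phi\mathbb V_1$ extends to a basis of $\mathbb R^d$ by vectors $\Phi W_i^0$ with $W_i^0\in\mathbb V_{\rho_i}$. Hence $\det T_0(W^0)\ne0$.

On $\mathbb V_{\rho_i}$, both $\rho_i^{-j}A^j$ and its inverse have polynomially bounded norm. So $\det T_j$ takes the value $\det T_0(W^0)$ at a point of polynomially bounded norm. In fixed coordinates, one of its coefficients therefore has modulus at least $j^{-a}$ for all large $j$.

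Draw the coordinates of the $W_i$ independently and uniformly from $[-1,1]$. An $r$-linear form $f$ with a coefficient of modulus at least one satisfies $\Pr(|f|<t^r)\le rt$ for $t>0$. To see this, write $f=xf_1+f_2$, where $x$ is a coordinate in that monomial and $f_1,f_2$ do not involve $x$. By induction, $\Pr(|f_1|<t^{r-1})\le(r-1)t$. Outside that event, $|f|<t^r$ confines $x$ to an interval of length at most $2t$.

Take $t=j^{-2}$. By the Borel–Cantelli lemma, almost every $W$ has $|\det T_j(W)|\ge j^{-a-2r}$ for all large $j$. Since $\|T_j(W)\|$ is polynomially bounded, $\sigma_{\min}(T_j(W))$ is at least an inverse power of $j$. Finally, $\Phi'A^jW=T_j(W)\operatorname{diag}(\rho_i^j)$ with every $\rho_i>1$. Thus $\mu_j\to\infty$. ∎

### G. The proof of Corollary 1

Let $\Sigma_{\mathrm o}>0$ solve $\Sigma_{\mathrm o}=A_{\mathrm m}\Sigma_{\mathrm o}A_{\mathrm m}^{\mathrm T}+K_{\mathrm m}K_{\mathrm m}^{\mathrm T}$. Then $D=\Phi\bar P\Phi^{\mathrm T}+\Phi_{\mathrm m}\Sigma_{\mathrm o}\Phi_{\mathrm m}^{\mathrm T}$. The second constraint in (15) gives
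$$\Sigma\le\Sigma_{\mathrm o}-\sum_{i\ge0}A_{\mathrm m}^i\Theta(A_{\mathrm m}^i\Theta)^{\mathrm T}.$$
The third then forces $\Phi_{\mathrm m}A_{\mathrm m}^i\Theta=0$ for all $i$, so $\Theta=0$ by observability. Since $J>0$, the range of $K_{\mathrm m}$ lies in that of $A_{\mathrm m}$. By reachability, feasibility thus requires $A_{\mathrm m}$ to be invertible.

In that case $\Gamma=-A_{\mathrm m}^{-1}K_{\mathrm m}J$, and we may take $\Sigma=\Sigma_{\mathrm o}$. The only remaining constraint is
$$J^{-2}\ge I+K_{\mathrm m}^{\mathrm T}(A_{\mathrm m}\Sigma_{\mathrm o}A_{\mathrm m}^{\mathrm T})^{-1}K_{\mathrm m}.$$
The right-hand side has determinant $\det\Sigma_{\mathrm o}/\det(A_{\mathrm m}\Sigma_{\mathrm o}A_{\mathrm m}^{\mathrm T})=(\det A_{\mathrm m})^{-2}$, and equality is feasible. ∎
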